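# Non-zero-sum linear-quadratic differential games with Markovian jumps in infinite horizon: when the Riccati equations suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inhomogeneous $p$-person linear-quadratic (LQ) differential game with Markovian jumps in infinite horizon, allowing Brownian noise and indefinite weights. For two players, Wu, Li and Zhang characterized closed-loop Nash equilibria by two requirements: a stabilizing solution of coupled algebraic Riccati equations (CAREs), and a square-integrable solution of cross-coupled backward stochastic differential equations (BSDEs). We determine when the second requirement can be dropped.

Fix a stabilizing solution of the CAREs whose matrix of first-order conditions is invertible. We attach to it an integer $\kappa\le 2pn-1$, where $n$ is the state dimension. The solution yields an equilibrium for all square-integrable inhomogeneous terms if and only if $\kappa=0$, which is equivalent to a linear matrix inequality. If $\kappa\geq1$, it does so for all terms that are square-integrable with a nondecreasing weight $w\ge1$ if and only if $w(t)\ge c(1+t)^{\kappa+1}$ for some $c>0$. We also find the dimension of the set of these equilibria. When the controls do not enter the diffusion, the invertibility assumption is necessary, and under it $\kappa=0$ for generic drift matrices and state weights. Examples show that the bound on $\kappa$ is attained for two players.

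## 1. Introduction

We work on a complete probability space carrying an irreducible Markov chain $\alpha$, with finite state space $\mathcal S$ and generator $(\pi_{ij})$, and an independent scalar Brownian motion $W$. Their augmented filtration is $\mathbb F=\{\mathcal F_t\}$. We assume $\mathbb P(\alpha_0=i)>0$ for all $i$ and write $\mathbb E_i=\mathbb E[\,\cdot\mid\alpha_0=i]$. The Brownian motion may be absent, in which case all diffusion coefficients are zero and $\alpha$ generates $\mathbb F$. The model is *deterministic* if $W$ is absent and $|\mathcal S|=1$.

Let $L^2$ be the space of progressively measurable processes with $\|\varphi\|^2=\mathbb E\int_0^\infty|\varphi|^2dt<\infty$, identified up to $dt\otimes d\mathbb P$-null sets. A *weight* is a nondecreasing function $w:[0,\infty)\to[1,\infty)$, and $L^2_w$ is the space with norm $\|\varphi\|_w=\|\sqrt w\,\varphi\|$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\mathcal D(\mathbb B)$ for the families in $\mathbb B$ indexed by $\mathcal S$. Inequalities between families hold for each index. In differential equations and integrals, families are evaluated at $\alpha_t$.

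The players choose $u=(u_1,\dots,u_p)\in\mathbb R^m$. The state $X\in\mathbb R^n$ satisfies

$$
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x, \tag{1}
$$

where $B=(B_1,\dots,B_p)$ and $D=(D_1,\dots,D_p)$. Player $k$ minimizes

$$
J_k(x,i;u)=\mathbb E_i\int_0^\infty\big[\langle Q^kX,X\rangle+2\langle S^kX,u\rangle+\langle R^ku,u\rangle+2\langle q^k,X\rangle+2\langle\rho^k,u\rangle\big]dt. \tag{2}
$$

Here $A,B,C,D,Q^k,S^k,R^k$ are families of matrices, with $Q^k$ and $R^k$ symmetric. We call $\mathfrak d=(b,\sigma,(q^k,\rho^k)_{k\le p})\in L^2$ the *data*. A family $\Theta\in\mathcal D(\mathbb R^{m\times n})$ is a *stabilizer* if the homogeneous system with $u=\Theta X$ is exponentially stable in mean square.

**Problem (M-GLQ).** Find a stabilizer $\Theta$ and $\nu\in L^2$ with the following property. For every $(x,i)$ and $k$, when the other players use $u_l=\Theta_lX+\nu_l$, the strategy $u_k=\Theta_kX+\nu_k$ minimizes $J_k$ among all $u_k\in L^2$ that keep the state in $L^2$.

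Such a pair is a *closed-loop Nash equilibrium*, and the problem is *closed-loop solvable* if one exists. The problem with $\mathfrak d=0$ is denoted by (M-GLQ)$^0$.

Wu, Li and Zhang [1] treated the case of two players with $W$ absent. Their main theorem says that $(\Theta,\nu)$ is an equilibrium exactly when

- (i) $\Theta$ is a stabilizer;
- (ii) $\Theta$ comes from a solution of cross-coupled CAREs;
- (iii) $\nu$ comes from an $L^2$-solution of cross-coupled BSDEs.

Wu, Li, Xiong and Zhang [2] extended the model to controlled diffusions and indefinite weights. Li, Shi and Yong [3] gave a characterization of the same type for mean-field games.

Condition (iii) is infinite-dimensional, and to our knowledge these works do not decide when it holds. The solvability theorems for linear BSDEs of Sun, Yong and Zhang [4, Theorem 3.3] and of Wu, Li and Zhang [5, Proposition 2.7] require stable coefficients. They apply to each player's equation separately, but the coupled system can be unstable even though $\Theta$ is a stabilizer. The recent multidimensional existence theorem of Hamadène, Shi and Wu [6] requires growth coefficients that are integrable in time, so it does not apply either.

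This paper replaces (iii) by finite-dimensional criteria. Call $\Theta$ an *equilibrium gain* if it satisfies (i) and (ii). Call it *regular* if the matrix $\Sigma$ of the players' first-order conditions, defined in Section 4, is invertible. To a regular gain we attach a Lyapunov operator $\mathcal L$ and an integer $\kappa\in\{0,\dots,2pn-1\}$. We prove the following.

1. A regular gain yields an equilibrium for all data in $L^2_w$ if and only if $\kappa=0$ or $w(t)\ge c(1+t)^{\kappa+1}$ for some $c>0$. Hence, for regular gains, the BSDEs in (iii) are automatically solvable once $(1+t)^{pn}\mathfrak d\in L^2$.
2. An equilibrium with a given regular gain is the only one with that gain if and only if $\mathcal L$ has no eigenvalue with positive real part. Otherwise, unless the model is deterministic, these equilibria form an infinite-dimensional affine space.
3. Let $D=0$, as in [1]. Then regularity is necessary for solvability for all data in $L^2_w$. If $\Sigma$ is invertible, then for $(A,Q^1,\dots,Q^p)$ outside an algebraic hypersurface, (i) and (ii) alone characterize closed-loop solvability for every $\mathfrak d\in L^2$.
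4. Within the model of [1], the exponent in item 1 is optimal for every $n$. There is also a game for which (M-GLQ)$^0$ is closed-loop solvable and (M-GLQ) is not.

We do not address the existence of equilibrium gains, which is necessary for solvability. Our criteria do not cover non-regular gains when $D\ne0$.

Several ingredients have precedents. Deterministic affine-quadratic games were studied by Engwerda and Salmah [7]. There the backward system is an ordinary differential equation and our criteria reduce to familiar eigenvalue conditions. The use of second-moment operators to decide uniqueness parallels the discrete-time determinacy theory of Farmer, Waggoner and Zha [8] and Cho [9]. Section 2 uses classical Perron–Frobenius arguments for cones (see [10]), and the truncation in Section 3 follows [1, 4]. The main new tool is Theorem 3.1, an exact solvability criterion for linear BSDEs with Markovian jumps that assumes no stability.

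Section 2 analyzes the second moments of a linear system. Section 3 solves the BSDE, Section 4 applies the result to the game, and Section 5 gives examples.

## 2. Preliminary results

Below, $K$ and $c$ are positive constants that may change between occurrences, and $|y|_2=(\mathbb E|y|^2)^{1/2}$. For $F,G\in\mathcal D(\mathbb R^{d\times d})$, consider

$$
d\xi=(F\xi+f)\,dt+(G\xi+g)\,dW. \tag{3}
$$

Let $\Phi$ be the fundamental matrix of the homogeneous equation. The Lyapunov operator of the pair $[F,G]$ acts on $\mathcal D(\mathbb S^d)$ by

$$
(\mathcal LZ)(i)=Z(i)F(i)+F(i)^\top Z(i)+G(i)^\top Z(i)G(i)+\sum_j\pi_{ij}Z(j).
$$

Its adjoint for the inner product $\sum_i\operatorname{tr}(Z(i)Y(i))$ is

$$
(\mathcal L^*Y)(i)=F(i)Y(i)+Y(i)F(i)^\top+G(i)Y(i)G(i)^\top+\sum_j\pi_{ji}Y(j).
$$

Itô's formula gives

$$
(e^{t\mathcal L}Z)(i)=\mathbb E_i\big[\Phi(t)^\top Z(\alpha_t)\Phi(t)\big]. \tag{4}
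$$

Thus $e^{t\mathcal L}$ and $e^{t\mathcal L^*}$ preserve positive semidefiniteness. Put $\gamma(t)=\max_i|(e^{t\mathcal L}I)(i)|^{1/2}$. By the Markov property, variation of constants and Minkowski's inequality, a solution of (3) with $g=0$ satisfies

$$
|\xi(t)|_2\le\gamma(t-t_0)|\xi(t_0)|_2+\int_{t_0}^t\gamma(t-s)|f(s)|_2\,ds. \tag{5}
$$

Let $s(\mathcal L)$ be the largest real part of an eigenvalue of $\mathcal L$. The pair is *stable* if $s(\mathcal L)<0$. This holds if and only if $\mathcal LZ<0$ for some $Z>0$, and then

$$
\|\xi\|\le K\big(|\xi(0)|_2+\|f\|+\|g\|\big); \tag{6}
$$

see [5, Propositions 2.2 and 2.5]. Estimate (6) follows from Itô's formula for $\langle Z\xi,\xi\rangle$, so it also holds from any later initial time with a square-integrable initial value.

We call the pair *tame* if $s(\mathcal L)\le0$, or equivalently if $\gamma$ grows at most polynomially. A subspace is *invariant* if all $F(i)$ and $G(i)$ preserve it. An invariant subspace is tame if the restricted pair is tame. The zero subspace counts as stable.

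**Lemma 2.1.** *Let $d\geq1$.*

*(a) The number $s=s(\mathcal L)$ is an eigenvalue of $\mathcal L$. If $\kappa$ is the size of its largest Jordan block, then $\|e^{t\mathcal L}\|\le K(1+t)^{\kappa-1}e^{st}$. Moreover,*

$$
Z_*=\lim_{\lambda\downarrow0}\lambda^\kappa(s+\lambda-\mathcal L)^{-1}I
$$

*satisfies $Z_*\ge0$, $Z_*\ne0$ and $\mathcal LZ_*=sZ_*$. The same statements hold for $\mathcal L^*$.*

*(b) If $Z\ge0$ and $\mathcal LZ\le0$, then $\ker Z(i)$ is independent of $i$ and invariant. If $Y\ge0$ and $\mathcal L^*Y\le0$, then the range of $Y(i)$ is independent of $i$ and invariant.*

*(c) Suppose all $F(i),G(i)$ are block upper triangular with $h$ diagonal blocks. The pair is tame if and only if every diagonal pair is tame. If every diagonal pair has a bounded semigroup, then $\|e^{t\mathcal L}\|\le K(1+t)^{2h-2}$.*

**Proof.** (a) Write $\operatorname{Tr}Z=\sum_i\operatorname{tr}Z(i)$. Positivity gives $\|e^{t\mathcal L}\|\le K\operatorname{Tr}e^{t\mathcal L}I$. Taking Laplace transforms,

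$$
\|(z-\mathcal L)^{-1}\|\le K\operatorname{Tr}(\operatorname{Re}z-\mathcal L)^{-1}I,\qquad \operatorname{Re}z>s.
$$

Apply this near a pole of maximal order on the line $\operatorname{Re}z=s$. It follows that $s$ is a pole of that order and that $Z_*\neq0$. The growth bound follows from the Jordan form. The other properties of $Z_*$ follow from its definition. The argument for $\mathcal L^*$ is identical.

(b) For $x\in\ker Z(i)$,

$$
0\ge\langle(\mathcal LZ)(i)x,x\rangle=\langle Z(i)G(i)x,G(i)x\rangle+\sum_{j\ne i}\pi_{ij}\langle Z(j)x,x\rangle.
$$

Every term on the right is nonnegative and therefore vanishes. By irreducibility the kernels coincide, and $G(i)$ preserves the common kernel. Since $(\mathcal LZ)(i)$ is semidefinite and its quadratic form vanishes at $x$, we also have $0=(\mathcal LZ)(i)x=Z(i)F(i)x$.

The same argument shows that the $Y(i)$ have a common kernel preserved by $F(i)^\top$ and $G(i)^\top$. Its orthogonal complement is their common range.

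(c) The fundamental matrices $\Phi_k$ of the diagonal pairs are blocks of $\Phi$, which proves necessity. The $(k,l)$ block of $\mathcal LZ$ has the form $\mathcal L_{kl}Z_{kl}$ plus terms involving only blocks $Z_{k'l'}$ with $k'+l'<k+l$. Here

$$
(e^{t\mathcal L_{kl}}Z_{kl})(i)=\mathbb E_i\big[\Phi_k(t)^\top Z_{kl}(\alpha_t)\Phi_l(t)\big].
$$

By the Cauchy–Schwarz inequality, these semigroups grow at most polynomially if the diagonal pairs are tame. They are bounded if the diagonal semigroups are bounded. Variation of constants and induction on $k+l$ now give polynomial growth in the first case. In the second case they give the bound $K(1+t)^{k+l-2}$ for block $(k,l)$. ∎

**Proposition 2.2.** *There is a largest tame invariant subspace $V$. It consists of those $x$ for which $\mathbb E|\Phi(t)x|^2$ grows at most polynomially. Relative to $V\oplus V^\perp$, write*

$$
F=\begin{pmatrix}F_0&F_{01}\\0&F_1\end{pmatrix},\qquad G=\begin{pmatrix}G_0&G_{01}\\0&G_1\end{pmatrix}, \tag{7}
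$$

*and let $\mathcal L_0,\mathcal L_1$ be the operators of the diagonal pairs. Let $\kappa$ be the size of the largest Jordan block of $\mathcal L_0$ at zero, with $\kappa=0$ if there is none. Then:*

*(a) If $V\ne\mathbb R^d$, there is $Z_1>0$ on $V^\perp$ with $\mathcal L_1Z_1>0$.*

*(b) The pair $[F_0,G_0]$ has a block upper triangular form whose diagonal semigroups are bounded. Consequently $\kappa\le2d-1$.*

*(c) We have $\kappa=0$ if and only if*

$$
\mathcal LZ<0\quad\text{for some }Z\in\mathcal D(\mathbb S^d),\text{ not necessarily definite}. \tag{8}
$$

**Proof.** Choose a tame invariant subspace $V$ of maximal dimension. By Lemma 2.1(c), the pair $[F_1,G_1]$ has no nonzero tame invariant subspace.

(a) Suppose the assertion fails. Then the linear space $\{(Z,\mathcal L_1Z)\}$ misses the open cone of pairs of positive definite families. Separation gives $Y',Y\ge0$, not both zero, with $Y'+\mathcal L_1^*Y=0$. Thus $Y\ne0$ and $\mathcal L_1^*Y\le0$.

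By Lemma 2.1(b), the common range $U\neq0$ of the $Y(i)$ is invariant. Since $Y$ is definite on $U$ and $e^{t\mathcal L_1^*}Y\le Y$, the semigroup of the pair restricted to $U$ is bounded. So $U$ is tame, a contradiction.

Now $\mathcal L_1Z_1\ge cZ_1$ gives $e^{t\mathcal L_1}Z_1\ge e^{ct}Z_1$. Hence $\mathbb E|\Phi(t)x|^2$ grows exponentially for every $x\notin V$. This proves the description of $V$ and shows that $V$ contains every tame invariant subspace.

(b) If $V\ne0$, Lemma 2.1(a) gives a nonzero $Z_*\ge0$ on $V$ with $\mathcal L_0Z_*\le0$. Its kernel $U$ is a proper invariant subspace of $V$. On $V/U$, the family $Z_*$ is definite and does not increase under the quotient semigroup, so that semigroup is bounded. Repeat the argument on $U$. Lemma 2.1(c) then gives $\kappa-1\le2d-2$.

(c) If $\kappa=0$, then $[F_0,G_0]$ is stable by Lemma 2.1(a). Choose $Z_0$ with $\mathcal L_0Z_0<0$. The upper left block of $\mathcal L\operatorname{diag}(Z_0,0)$ is $\mathcal L_0Z_0$, and $\mathcal L\operatorname{diag}(0,Z_1)=\operatorname{diag}(0,\mathcal L_1Z_1)$. Therefore $\operatorname{diag}(Z_0,-aZ_1)$ satisfies (8) for large $a$.

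Conversely, (8) gives $\mathcal L_0Z_0<0$ for the upper left block $Z_0$ of $Z$. If $\kappa\ge1$, Lemma 2.1(a) gives a nonzero $Y\ge0$ with $\mathcal L_0^*Y=0$. Then $0=\langle\mathcal L_0Z_0,Y\rangle<0$, which is impossible. ∎

We call $\kappa$ the *critical index* of $[F,G]$.

**Remark 2.3.** If $\kappa\ge1$, then $\kappa-1$ is the exact polynomial growth order of the second moments on $V$, by Lemma 2.1(a).

The space $V$ can be read off from $\mathcal L$. Let $E_+$ be the spectral subspace of $\mathcal L$ for the open right half-plane. Then $x\in V$ if and only if $\langle Z(i)x,x\rangle=0$ for all $Z\in E_+$ and all $i$. Indeed, compression to $V$ intertwines $\mathcal L$ with $\mathcal L_0$, so it annihilates $E_+$. The converse follows from (4) with $Z=I$.

## 3. The linear BSDE on infinite horizon

Let $\widetilde N_j$ be the compensated process counting the jumps of $\alpha$ into $j$. Consider

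$$
d\eta=-\big(F^\top\eta+G^\top\zeta+\varphi\big)dt+\zeta\,dW+\sum_jz_j\,d\widetilde N_j,\qquad t\ge0. \tag{9}
$$

An *$L^2$-solution* is a triple $(\eta,\zeta,z)$ satisfying (9), with $\eta$ adapted and càdlàg, $z$ predictable, and $\|\eta\|+\|\zeta\|+\|z\|<\infty$. Here $|z|^2=\sum_{j\ne\alpha_{t-}}\pi_{\alpha_{t-}j}|z_j|^2$, and $\zeta=0$ if $W$ is absent. Triples at distance zero are identified. We use the standard fact that, on a finite interval, (9) has a unique square-integrable solution for each square-integrable terminal value.

**Theorem 3.1.** *Let $[F,G]$ be any pair, let $V$ and $\kappa$ be as in Proposition 2.2, and let $w$ be a weight.*

*(a) Equation (9) has an $L^2$-solution for every $\varphi\in L^2_w$ if and only if*

$$
\kappa=0\qquad\text{or}\qquad\inf_{t\ge0}\frac{w(t)}{(1+t)^{\kappa+1}}>0. \tag{10}
$$

*In that case a solution can be chosen linearly in $\varphi$, with $\|\eta\|+\|\zeta\|+\|z\|\le K\|\varphi\|_w$.*

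*(b) For $\varphi=0$, the space of $L^2$-solutions is zero if $V=\mathbb R^d$. Otherwise its dimension is $d-\dim V$ in the deterministic model and is infinite in every other model.*

We first record two consequences of Itô's formula. Applying it to $|\eta|^2$ and passing to the limit along times at which $|\eta(T)|_2\to0$ gives

$$
|\eta(0)|_2+\|\zeta\|+\|z\|\le K(\|\eta\|+\|\varphi\|). \tag{11}
$$

In particular, the quadruples $(\varphi,\eta,\zeta,z)$ solving (9) form a closed subspace. Next, if $\xi$ solves (3), then

$$
\mathbb E\langle\eta(T),\xi(T)\rangle-\mathbb E\langle\eta(t),\xi(t)\rangle=\mathbb E\int_t^T\big[\langle\eta,f\rangle+\langle\zeta,g\rangle-\langle\varphi,\xi\rangle\big]ds. \tag{12}
$$

If $\xi,f,g\in L^2$, we may take $T=\infty$ and omit the first term. Identity (12) also holds with $\mathbb E_i$ in place of $\mathbb E$.

The proof of the theorem rests on two propositions about tame pairs.

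**Proposition 3.2.** *Let $[F,G]$ be tame. Then (9) has at most one $L^2$-solution. If $\varphi\in L^2$ vanishes after time $T$, a solution exists and $\eta=0$ on $[T,\infty)$. Under (10), a solution exists for every $\varphi\in L^2_w$ and satisfies the estimate in Theorem 3.1(a).*

**Proof.** For uniqueness, let $\varphi=0$ and suppose first that $e^{t\mathcal L}$ is bounded. Use (12) with $f=g=0$ and $\xi(t)=\eta(t)$. By (5),

$$
|\eta(t)|_2^2\le K|\eta(T)|_2\,|\eta(t)|_2.
$$

Since $\liminf_{T\to\infty}|\eta(T)|_2=0$, we get $\eta=0$. Then $\zeta=z=0$ by (11).

For a general tame pair, use the triangular form of Proposition 2.2(b). The transposed matrices are lower triangular, so the blocks of the solution vanish one after another.

Now let $\varphi$ vanish after $T$. Solve (9) on $[0,T]$ with $\eta(T)=0$ and extend the solution by zero. The same choice of $\xi$ in (12) gives

$$
|\eta(t)|_2\le\int_t^\infty\gamma(s-t)|\varphi(s)|_2\,ds.
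$$

If $\kappa=0$, then $\gamma$ is integrable and Young's inequality gives $\|\eta\|\le K\|\varphi\|$. If $\kappa\ge1$, then $\gamma(s-t)\le K(1+s)^{(\kappa-1)/2}$. Hardy's inequality [11],

$$
\int_0^\infty\Big(\int_t^\infty h(s)\,ds\Big)^2dt\le4\int_0^\infty s^2h(s)^2\,ds\qquad(h\ge0),
$$

then yields

$$
\|\eta\|^2\le K\,\mathbb E\int_0^\infty(1+s)^{\kappa+1}|\varphi(s)|^2ds.
$$

Under (10), both cases give $\|\eta\|\le K\|\varphi\|_w$ with $K$ independent of $T$. For general $\varphi\in L^2_w$, this estimate and (11) show that the solutions for $\varphi\mathbf 1_{[0,T]}$ are Cauchy as $T\to\infty$. Their limit is the required solution. ∎

The second proposition supplies the test processes that make the exponent in (10) sharp.

**Proposition 3.3.** *Let $[F,G]$ be tame with $\kappa\ge1$. There are constants $a>1$ and $c,K>0$ with the following property. For every $T\ge1$ there is $f$ with $\|f\|^2\le KT$ such that the solution of (3) with $g=0$ and $\xi(0)=0$ satisfies*

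$$
\mathbb E\int_0^{aT}|\xi|^2dt\ge cT^{\kappa+2}.
$$

**Proof.** For $\lambda>0$, put

$$
Z_\lambda=(\lambda-\mathcal L)^{-1}I=\int_0^\infty e^{-\lambda t}e^{t\mathcal L}I\,dt,
$$

and let $Z_*=\lim_{\lambda\downarrow0}\lambda^\kappa Z_\lambda$ as in Lemma 2.1(a).

*Step 1.* We prove the matrix inequality

$$
Z_*\le K\lambda^\kappa Z_\lambda,\qquad0<\lambda\le1. \tag{13}
$$

Write the minimal polynomial of $\mathcal L$ as $\lambda^\kappa\mu(\lambda)$, with $\mu(0)\ne0$, and let $N$ be its degree. For fixed $(x,i)$, the function

$$
h(\lambda)=\lambda^\kappa\mu(\lambda)\langle Z_\lambda(i)x,x\rangle
$$

is a polynomial of degree less than $N$. Its $N$th finite difference vanishes, so

$$
\mu(0)\langle Z_*(i)x,x\rangle=h(0)=\sum_{j=1}^N(-1)^{j+1}\binom Njh(j\lambda).
$$

Since $0\le Z_{j\lambda}\le Z_\lambda$, this proves (13) with $K$ independent of $x$, $i$ and $\lambda$.

*Step 2.* By Lemma 2.1(b), $U=\ker Z_*(i)$ is a proper invariant subspace independent of $i$. Let $\Gamma$ be the orthogonal projection onto $U^\perp$. Fix $x\notin U$ and put $\xi^0=\Phi x$. Since $\mathcal LZ_*=0$, the quantity

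$$
\mathbb E\langle Z_*(\alpha_t)\xi^0(t),\xi^0(t)\rangle=c_0>0
$$

is constant in $t$. Hence $|\Gamma\xi^0(t)|_2\le K$.

Set $f=\Gamma\xi^0\mathbf 1_{[0,T]}$, so that $\|f\|^2\le KT$. On $[0,T]$, the process $\xi(t)-t\xi^0(t)$ solves (3) with zero initial value and with forcing term $(\Gamma-I)\xi^0\in U$. It therefore stays in $U$, and

$$
\mathbb E\langle Z_*(\alpha_T)\xi(T),\xi(T)\rangle=c_0T^2.
$$

The Markov property and (13) now give

$$
\int_T^\infty e^{-(t-T)/T}\,\mathbb E|\xi(t)|^2dt=\mathbb E\langle Z_{1/T}(\alpha_T)\xi(T),\xi(T)\rangle\ge cT^{\kappa+2}. \tag{14}
$$

*Step 3.* By (5), $\mathbb E|\xi(t)|^2\le KT^2(1+t)^{\kappa-1}$. The part of the integral in (14) over $t>aT$ is therefore at most

$$
KT^{\kappa+2}\int_a^\infty e^{-s}s^{\kappa-1}ds.
$$

Choose $a$, independently of $T$, so that this is at most half the right side of (14). The assertion follows. ∎

**Proof of Theorem 3.1.** Decompose all processes according to (7). The $V$-component $(\eta^0,\zeta^0,z^0)$ solves (9) for the tame pair $[F_0,G_0]$ with source $\varphi^0$. The $V^\perp$-component solves (9) for $[F_1,G_1]$ with source

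$$
\psi=\varphi^1+F_{01}^\top\eta^0+G_{01}^\top\zeta^0.
$$

*Sufficiency in (a).* Proposition 3.2 solves the first equation and gives $\|\psi\|\le K\|\varphi\|_w$. If $V\neq\mathbb R^d$, we solve the second equation forward in time.

Take $Z>0$ with $\Lambda=\mathcal L_1Z>0$ from Proposition 2.2(a), and put $\widehat F=F_1-Z^{-1}\Lambda$. The operator of $[\widehat F,G_1]$ sends $Z$ to $\Lambda-2\Lambda<0$, so this pair is stable. Let

$$
d\xi=(\widehat F\xi-Z^{-1}\psi)\,dt+G_1\xi\,dW,\qquad\xi(0)=0, \tag{15}
$$

and define

$$
\eta^1=Z\xi,\qquad\zeta^1=ZG_1\xi,\qquad z^1_j=\big(Z(j)-Z(\alpha_{t-})\big)\xi. \tag{16}
$$

The martingale part of $\eta^1$ is the one required by (9). Its drift is

$$
\Big(ZF_1-\Lambda+\sum_j\pi_{\alpha_tj}Z(j)\Big)\xi-\psi=-F_1^\top\eta^1-G_1^\top\zeta^1-\psi.
$$

Thus (16) solves the second equation, and (6) gives the estimate.

*Necessity in (a).* Let $\kappa\ge1$ and assume solvability for all $\varphi\in L^2_w$. The equation on $V$ is then solvable for every $V$-valued source in $L_w^2$, so we may assume $V=\mathbb R^d$. Uniqueness and the closed graph theorem give $\|\eta\|\le K\|\varphi\|_w$.

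Take $f$ and $\xi$ from Proposition 3.3 and set $\varphi=\xi\mathbf 1_{[0,aT]}$. By Proposition 3.2, $\eta(aT)=0$. Identity (12) on $[0,aT]$ yields

$$
\|\varphi\|^2=\mathbb E\int_0^{aT}\langle\eta,f\rangle\,dt\le K\sqrt{T\,w(aT)}\;\|\varphi\|.
$$

Since $\|\varphi\|^2\ge cT^{\kappa+2}$, we obtain $w(aT)\ge cT^{\kappa+1}$ for all $T\ge1$. Together with $w\ge1$, this is (10).

*Part (b).* For $\varphi=0$, the $V$-component vanishes by Proposition 3.2, so $\psi=0$. This settles the case $V=\mathbb R^d$.

Otherwise, start (15) at time $1$ from any $V^\perp$-valued $y\in L^2(\mathcal F_1)$. Use (16) on $[1,\infty)$ and solve the finite-horizon BSDE backward on $[0,1]$. This gives an $L^2$-solution with $\eta^1(1)=Z(\alpha_1)y$. Evaluation at time $1$ therefore maps the solution space onto $L^2(\mathcal F_1;V^\perp)$, which is infinite-dimensional unless the model is deterministic. In the deterministic model, (9) is an ordinary differential equation and evaluation is also injective. ∎

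## 4. The closed-loop solvability of Problem (M-GLQ)

For a stabilizer $\Theta$, put $A_\Theta=A+B\Theta$ and $C_\Theta=C+D\Theta$. Let $\mathcal L_\Theta$ be the operator of $[A_\Theta,C_\Theta]$. It is invertible, so there is a unique $P_k\in\mathcal D(\mathbb S^n)$ with

$$
\mathcal L_\Theta P_k+Q^k+(S^k)^\top\Theta+\Theta^\top S^k+\Theta^\top R^k\Theta=0. \tag{17}
$$

Define

$$
\mathcal N^k=R^k+D^\top P_kD,\qquad H^k=B^\top P_k+D^\top P_kC+S^k+\mathcal N^k\Theta.
$$

On $\mathcal N^k$, $H^k$, $R^k$, $S^k$ and $\rho^k$, a single subscript $l$ selects the block row of player $l$. A double subscript selects a block.

**Definition 4.1.** A stabilizer $\Theta$ is an *equilibrium gain* if

$$
H^k_k=0,\qquad\mathcal N^k_{kk}\ge0,\qquad k=1,\dots,p. \tag{18}
$$

It is *regular* if, for every $i$, the $m\times m$ matrix $\Sigma(i)$ with block rows $\mathcal N^1_1(i),\dots,\mathcal N^p_p(i)$ is invertible. It *extends* for the data $\mathfrak d$ if $(\Theta,\nu)$ is a closed-loop Nash equilibrium for some $\nu$.

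Equations (17)–(18) are the CAREs. In the model of [1], eliminating $\Theta_k$ from the $k$th equation (17) gives condition (ii) of that paper. If $D=0$, then $\Sigma$ has block rows $R^k_k$ and does not depend on $\Theta$.

Set

$$
\chi_k=P_kb+C_\Theta^\top P_k\sigma+q^k+\Theta^\top\rho^k,\qquad r_k=\rho^k_k+D_k^\top P_k\sigma.
$$

For each $\nu\in L^2$, Proposition 3.2 gives a unique $L^2$-solution of

$$
d\eta_k=-\big(A_\Theta^\top\eta_k+C_\Theta^\top\zeta_k+(H^k)^\top\nu+\chi_k\big)dt+\zeta_k\,dW+\sum_jz_{kj}\,d\widetilde N_j. \tag{19}
$$

The next proposition is the known characterization from [1] (see also [2, 3]) in the present setting. We include its short proof.

**Proposition 4.2.** *A pair $(\Theta,\nu)$ is a closed-loop Nash equilibrium if and only if $\Theta$ is an equilibrium gain and*

$$
e_k:=\mathcal N^k_k\nu+B_k^\top\eta_k+D_k^\top\zeta_k+r_k=0,\qquad k=1,\dots,p. \tag{20}
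$$

**Proof.** For $u=\Theta X+\nu$, Itô's formula and (17) give

$$
\begin{aligned}
J_k=\langle P_k(i)x,x\rangle+\mathbb E_i\int_0^\infty\big[&2\langle H^kX,\nu\rangle+\langle\mathcal N^k\nu,\nu\rangle+2\langle\chi_k,X\rangle\\
&+2\langle\rho^k+D^\top P_k\sigma,\nu\rangle+\langle P_k\sigma,\sigma\rangle\big]dt.
\end{aligned}
$$

By (6), the admissible deviations of player $k$ are exactly those obtained by replacing $\nu_k$ with $\nu_k+v$, where $v\in L^2$. The state then changes by the solution of

$$
dX^v=(A_\Theta X^v+B_kv)\,dt+(C_\Theta X^v+D_kv)\,dW,\qquad X^v(0)=0.
$$

Applying (12) to $\eta_k$ and $X^v$ shows that the cost changes by

$$
\mathbb E_i\int_0^\infty\big[\langle\mathcal N^k_{kk}v,v\rangle+2\langle H^k_kX^v,v\rangle+2\langle H^k_kX+e_k,v\rangle\big]dt. \tag{21}
$$

Conditions (18) and (20) make this nonnegative.

Conversely, at an equilibrium the part of (21) linear in $v$ vanishes. Thus $H^k_kX+e_k=0$ for every initial state $x$. Subtract the identity for $x=0$ and use right continuity at $t=0$. This gives $H^k_k(i)x=0$ for all $(x,i)$, and hence $e_k=0$. Taking $v$ supported on $\{\alpha_t=i\}$ then gives $\mathcal N^k_{kk}(i)\ge0$. ∎

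In particular, Problem (M-GLQ)$^0$ is closed-loop solvable exactly when an equilibrium gain exists, since one may take $\nu=0$.

We now stack the players' equations in dimension $d=pn$. Put

$$
\mathbf A=I_p\otimes A_\Theta,\qquad\mathbf C=I_p\otimes C_\Theta,\qquad\mathbf H=(H^1,\dots,H^p),
$$

$$
\mathbf B=\operatorname{diag}(B_1,\dots,B_p),\qquad\mathbf D=\operatorname{diag}(D_1,\dots,D_p).
$$

For a regular gain, define

$$
F=\mathbf A-\mathbf B\Sigma^{-\top}\mathbf H,\qquad G=\mathbf C-\mathbf D\Sigma^{-\top}\mathbf H, \tag{22}
$$

and let $\mathcal L$, $V$ and $\kappa$ belong to this pair. They do not depend on the data. The following is our main result.

**Theorem 4.3.** *Let $\Theta$ be an equilibrium gain and let $w$ be a weight.*

*(a) If $\Theta$ is regular, it extends for every $\mathfrak d\in L^2_w$ if and only if*

$$
\kappa=0\qquad\text{or}\qquad\inf_{t\ge0}\frac{w(t)}{(1+t)^{\kappa+1}}>0.
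$$

*Then $\nu$ can be chosen linearly in $\mathfrak d$, with $\|\nu\|\le K\|\mathfrak d\|_w$. In particular, $\Theta$ extends for every $\mathfrak d\in L^2$ if and only if the linear matrix inequality (8) is feasible. Whatever the value of $\kappa$, it extends whenever*

$$
\mathbb E\int_0^\infty(1+t)^{2pn}|\mathfrak d(t)|^2dt<\infty. \tag{23}
$$

*(b) If $\Theta$ is regular and extends for $\mathfrak d$, the corresponding $\nu$ form an affine space. This space is a point if $s(\mathcal L)\le0$. If $s(\mathcal L)>0$, its dimension is $pn-\dim V\geq1$ in the deterministic model and is infinite otherwise.*

*(c) If $D=0$ and $\Theta$ is not regular, it fails to extend for some $\mathfrak d\in L^2_w$.*

*(d) If $\Theta$ fails to extend for some $\mathfrak d\in L^2_w$, the data for which it extends form a meagre subspace of $L^2_w$. This subspace is dense if $\Theta$ is regular.*

**Proof.** For a regular gain, (20) is equivalent to

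$$
\nu=-\Sigma^{-1}\big(\mathbf B^\top\eta+\mathbf D^\top\zeta+r\big). \tag{24}
$$

Substituting this into (19) gives (9) for the pair (22), with

$$
\varphi=\chi-\mathbf H^\top\Sigma^{-1}r.
$$

Conversely, an $L^2$-solution of this equation defines $\nu\in L^2$ by (24). Its components are then the unique solutions of (19) for that $\nu$. So (24) is an affine bijection between the $L^2$-solutions of (9) and the equilibria with gain $\Theta$.

The map $\mathfrak d\mapsto\varphi$ is bounded on $L^2_w$. It is onto, because $\varphi=(q^1,\dots,q^p)$ when the other data vanish. Parts (a) and (b) now follow from Theorem 3.1 and Proposition 2.2.

For any equilibrium gain, $e_k$ is a bounded linear function of $(\mathfrak d,\nu)$. Hence

$$
\mathcal E=\{(\mathfrak d,\nu)\in L^2_w\times L^2:\ e_1=\dots=e_p=0\}
$$

is a Hilbert space. By the open mapping theorem, its projection to the data is either onto or has meagre range. For a regular gain, (23) shows that the range contains all data that vanish after a finite time. This proves (d).

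For (c), suppose that the projection is onto. Then every $\mathfrak d$ admits an equilibrium with $\|\nu\|\le K\|\mathfrak d\|_w$. Choose $i$ and $y\ne0$ with $\Sigma(i)^\top y=0$. For $0<\varepsilon\le1$, put

$$
v(t)=y\,\mathbf 1_{\{t\le\varepsilon,\ \alpha_t=i\}},\qquad b=\sigma=0,\qquad\rho^k=v,\qquad q^k=-\Theta^\top v.
$$

Then $\chi=0$, $r=v$ and $\|\nu\|\le K\|v\|$, with $K$ independent of $\varepsilon$. Let

$$
d\xi=(\mathbf A\xi+\mathbf Bv)\,dt+\mathbf C\xi\,dW,\qquad\xi(0)=0.
$$

Since $[\mathbf A,\mathbf C]$ is stable, (5) gives

$$
\|\xi\|\le K\int_0^\varepsilon|v(t)|_2\,dt\le K\sqrt\varepsilon\,\|v\|.
$$

Condition (20) reads $\Sigma\nu+\mathbf B^\top\eta+v=0$. Pair it with $v$, and use $\Sigma^\top v=0$ and (12). We obtain

$$
\|v\|^2=-\mathbb E\int_0^\infty\langle\eta,\mathbf Bv\rangle\,dt=-\mathbb E\int_0^\infty\langle\nu,\mathbf H\xi\rangle\,dt\le K\sqrt\varepsilon\,\|v\|^2.
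$$

Since $\|v\|>0$, this is impossible for small $\varepsilon$. ∎

**Remark 4.4.** By (a) and (b), a regular gain has exactly one extension for every $\mathfrak d\in L^2$ if and only if $[F,G]$ is stable. For one player, and for two-person zero-sum games, (18) forces $\mathbf H=0$. The pair is then automatically stable, which explains why the stable BSDE theory suffices for regular gains in those problems.

**Corollary 4.5.** *Let $D=0$.*

*(a) If every $\Sigma(i)$ is invertible and the data satisfy (23), then Problem (M-GLQ) is closed-loop solvable if and only if Problem (M-GLQ)$^0$ is.*

*(b) Suppose there are finitely many equilibrium gains. Then Problem (M-GLQ) is closed-loop solvable for every $\mathfrak d\in L^2_w$ if and only if one of them is regular and satisfies (10).*

**Proof.** Part (a) follows from Proposition 4.2 and Theorem 4.3(a). Part (b) follows from Theorem 4.3(a), (c) and (d), since a Hilbert space is not a finite union of meagre sets. ∎

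For generic coefficients, the decay condition (23) can also be removed.

**Theorem 4.6.** *Let $D=0$. Fix the chain and $B,C,S^k,R^k$, with every $\Sigma(i)$ invertible. There is a nonzero polynomial in the entries of $(A,Q^1,\dots,Q^p)$ such that, outside its zero set, there are finitely many equilibrium gains (possibly none) and each has $\kappa=0$. For these coefficients and every $\mathfrak d\in L^2$, Problem (M-GLQ) is closed-loop solvable if and only if an equilibrium gain exists.*

**Proof.** Regard $P=(P_1,\dots,P_p)$ as a free variable. The equations $H^k_k=0$ determine $\Theta$ as an affine function of $P$. Equation (17) then expresses $Q=(Q^1,\dots,Q^p)$ as a polynomial in $(A,P)$. Thus

$$
\Psi(A,P)=(A,Q(A,P))
$$

is a polynomial map between spaces of equal dimension. Every equilibrium gain for $(A,Q)$ comes from a point of $\Psi^{-1}(A,Q)$.

By (22), $\Delta(A,P)=\det\mathcal L$ is also a polynomial. Replacing $A$ by $A-\delta I$, with $P$ fixed, replaces $\mathcal L$ by $\mathcal L-2\delta$. Hence $\Delta$ is not identically zero.

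Let $\mathcal Z$ be the union of $\Psi(\{\Delta=0\})$ and the set of critical values of $\Psi$. The first set has measure zero because $\Psi$ is locally Lipschitz. The second has measure zero by Sard's theorem. By the Tarski–Seidenberg theorem, $\mathcal Z$ is semialgebraic, and a semialgebraic null set lies in the zero set of a nonzero polynomial [12].

For $(A,Q)\notin\mathcal Z$, the fibre of $\Psi$ is a discrete real algebraic set, so it is finite. At each of its points $\mathcal L$ is invertible. Hence $\mathcal LZ=-I$ has a solution, and $\kappa=0$ by Proposition 2.2(c). Proposition 4.2 and Theorem 4.3(a) finish the proof. ∎

## 5. Examples

All examples have two players and no Brownian motion, and they satisfy the standing assumptions of [1]. The first three use one construction.

Given $M\in\mathcal D(\mathbb R^{n\times n})$, choose $\theta>0$ with $M+M^\top<\theta I$ and set

$$
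A=M+5\theta I,\qquad B_1=B_2=I,\qquad S^k=0,\qquad Q^k=4\theta^2I-4\theta(M+M^\top)>0,
$$

$$
R^1=\operatorname{diag}(I,\tfrac14I),\qquad R^2=\operatorname{diag}(\tfrac14I,I).
$$

Then $P_k=4\theta I$ and $\Theta_k=-4\theta I$ solve (17)–(18). The closed-loop matrix $A_\Theta=M-3\theta I$ is stable, $\Sigma=I$, and $H^1_2=H^2_1=3\theta I$. Therefore

$$
F=\begin{pmatrix}M-3\theta I&-3\theta I\\-3\theta I&M-3\theta I\end{pmatrix}.
$$

This family acts as $M$ on vectors $(x,-x)$ and as the stable family $M-6\theta I$ on vectors $(x,x)$. So the critical index of this gain is that of $[M,0]$.

**Example 5.1 (no equilibrium although the CAREs are solvable).** Take $n=1$, $M=0$, $\theta=1$ and any irreducible chain. Thus $A=5$, $Q^k=4$ and $\kappa=1$.

We first show that the gain above is the only one. Any equilibrium gain has $\Theta_k=-P_k$, and $P_k>0$ by (17). Put $y=P_1+P_2$, $\delta=P_1-P_2$ and $(\Pi y)(i)=\sum_j\pi_{ij}y(j)$. The sum and difference of the CAREs are

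$$
(8-y)\big(1+\tfrac{11}8y\big)+\tfrac58\delta^2+\Pi y=0,\qquad\tfrac54(8-y)\delta+\Pi\delta=0. \tag{25}
$$

At a minimum point of $y$, the first equation gives $y\ge8$. Suppose $\delta\not\equiv0$. By symmetry we may assume $\max\delta>0$. At a maximum point of $\delta$, both terms of the second equation are nonpositive, so both vanish. Irreducibility then makes $\delta$ constant and $y\equiv8$, contradicting the first equation. Thus $\delta\equiv0$. At a maximum point of $y$, the first equation now gives $y\le8$. Hence $P_1=P_2=4$.

By Corollary 4.5(b), this game is closed-loop solvable for all data in $L^2_w$ exactly when $w(t)\ge c(1+t)^2$ for some $c>0$.

For an explicit failure, let $q^1(t)=1/(1+t)$ and let all other data vanish. Any solution of the coupled BSDEs would satisfy

$$
\mathbb E[\eta_1(t)-\eta_2(t)]=\mathbb E[\eta_1(0)-\eta_2(0)]-\log(1+t),
$$

which is not square-integrable. This game has no closed-loop Nash equilibrium, while its homogeneous version has exactly one.

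**Example 5.2 (existence without stability).** Take $n=1$, $M=1$ and $\theta=3$. The eigenvalues of $F$ are $1$ and $-17$, so $\kappa=0$ and $s(\mathcal L)=2$. The stable BSDE theory does not apply, but the gain extends for every $\mathfrak d\in L^2$. If $|\mathcal S|\ge2$, its extensions form an infinite-dimensional affine space, even when $\mathfrak d=0$.

**Example 5.3 (a threshold caused by switching).** Let $\mathcal S=\{1,2\}$, $\pi_{12}=\pi_{21}=1$, $\theta=2$ and

$$
M(i)=(-1)^i\begin{pmatrix}0&1\\0&0\end{pmatrix}.
$$

The fundamental matrix of $[M,0]$ has unit diagonal and upper right entry $\int_0^t(-1)^{\alpha_s}ds$. The second moment of that entry is

$$
2\int_0^t\!\!\int_0^se^{-2(s-r)}\,dr\,ds=t-\tfrac12\big(1-e^{-2t}\big).
$$

By Remark 2.3, $\kappa=2$, and the threshold weight for this gain is $(1+t)^3$. This threshold cannot occur in a deterministic model. There the polynomial growth order of $|e^{tF_0}|^2$ is even, so $\kappa$ is zero or odd.

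**Example 5.4 (the exponent in (23) is optimal for two players).** Fix $n\ge1$ and any irreducible chain. Choose a nilpotent $2n\times2n$ matrix $J$ of index $2n$ whose off-diagonal $n\times n$ blocks $J_{12}$ and $J_{21}$ are invertible.

Such a matrix exists. For conjugates of a single Jordan block, the two block determinants are rational functions of the conjugating matrix. Listing the odd-numbered Jordan basis vectors first makes one determinant nonzero, and listing the even-numbered vectors first makes the other nonzero. A generic conjugate therefore works.

Define

$$
\mathbf H=(H^1,H^2)=-\begin{pmatrix}0&J_{21}^{-1}\\J_{12}^{-1}&0\end{pmatrix},\qquad\Sigma^\top=-\mathbf H(I+J).
$$

The matrix $\Sigma$ is invertible and has identity diagonal blocks. Let $R^k$ be the symmetric matrix with identity diagonal blocks whose $k$th block row agrees with that of $\Sigma$. Set

$$
A=-I,\qquad B_1=B_2=I,\qquad Q^k=2I,\qquad S^k=H^k-B^\top.
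$$

Then $R^k_{ll}=I$ and $Q^k-(S^k_k)^\top S^k_k=I$, so the assumptions of [1] hold. The pair $\Theta=0$, $P_k=I$ solves (17)–(18) and produces the prescribed $\mathbf H$ and $\Sigma$. By (22),

$$
F=(I+J)^{-1}-I,
$$

which is nilpotent of index $2n$. Hence $|e^{tF}|^2$ grows like $t^{4n-2}$, and $\kappa=4n-1$. This gain extends for all data in $L^2_w$ if and only if $w(t)\ge c(1+t)^{4n}$ for some $c>0$, which is the weight in (23) for $p=2$.
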